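# Observed Fairness in Massive Multi-Player Multi-Armed Bandits: Sharp Limits below Saturation

Claude

*Autonomous unpublished manuscript*

***Abstract*—An IoT device judges a network by the share of its own packets that get through. Dakdouk et al. guarantee fairness between expected success rates in massive multi-player bandits, and report that observed rates approach this guarantee slowly. We determine how fast observed rates can be equalized. We take $N\to\infty$ equally active devices on a fixed set of lossy channels, at a fixed load below saturation. We measure the relative gap between the best and worst observed rates at a uniformly random slot, by which a device has sent about $m\gg\log N$ packets. Policies that commit early to one assignment leave a gap $\Omega(\sqrt{(\log N)/m})$. Among all policies that give up at most $\eta$ successes per packet, the smallest gap is $\Gamma(\eta)(\log N)/m$. We find the leading term of $\Gamma(\eta)$ as $\eta\to0$, constant included, on every such instance. If the throughput optimum uses channels of different qualities, $\Gamma$ has a finite limit, and a decentralized policy with one counter per device approaches it over horizons up to exponential in $N$. Otherwise $\Gamma(\eta)$ grows like $\eta^{-1/2}$ or $\eta^{-1}$.**

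## I. Introduction

In a low-power wide-area network, many devices share a few channels and each device transmits rarely. The network averages over millions of packets, but one device may send only a few thousand. Some devices will therefore be unlucky, even under a policy that treats all of them alike.

**Multi-Player Multi-Armed Bandits.** Dakdouk, Féraud, Varsier, Maillé and Laroche [1] model such a network as a massive multi-player bandit, with devices as players and channels as arms. Their algorithms estimate the channel qualities and then commit to an assignment. The policy DORG aims at throughput. The policy DOFG keeps the ratio of the smallest to the largest *expected* success rate above $1-\max_np_n$, where $p_n$ is the activation probability of player $n$.

Their Figure 3 shows a weakness of this guarantee. With ten players, the ratio of *observed* rates needs about $10^8$ slots to approach it. They attribute the delay to the time that empirical means take to converge. We ask how much of this delay is unavoidable, and what it costs to remove the rest.

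**Related Work.** The model with equal activation probabilities is due to Bonnefoi et al. [2], who described its optimal loads. Richard, Boursier and Perchet [3] improved the $T^{2/3}$ regret of [1] to $O(\sqrt{T\log T})$ with a centralized algorithm. Arroues-Paykin, Boursier and Perchet [4] proved hardness and approximation results for unequal activation probabilities. These works concern expected rewards, as does max-min fair learning in [5].

The closest bandit work is that of Ben-Porat, Gafni and Markovetzki [6], on differences between the realized rewards of users served in sequence. These differences typically grow like $\sqrt T$ under a random order. They are bounded linearly in $N$, independently of $T$, when the order is biased using past rewards. That model has no collisions, and neither set of results implies the other.

Compensating unlucky users is an old idea in wireless scheduling [7], and our counters are a form of the debts of Hou, Borkar and Kumar [8]. There a scheduler chooses who transmits, whereas our policies only choose channels. Our upper bounds use exponential potentials in the manner of Peres, Talwar and Wieder [9], who showed that a small bias $\beta$ in balanced allocation gives a gap of order $(\log N)/\beta$. Square-root trade-offs caused by curvature go back to Berry and Gallager [10]. We know of no earlier lower bound on observed fairness in the model of [1], and of no policy for it that beats the square-root rate.

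**Contributions and paper organization.** Section II defines observed fairness. Theorem 1 shows that committed policies, including those of [1], cannot beat the square-root rate.

Section III gives the optimal rate. When the optimum uses channels of different qualities, Theorem 2 turns any no-regret algorithm into a centralized one with gap $O((\log N)/m)$ and exactly the same regret. Theorem 3, the main result, gives matching lower and upper bounds on $\Gamma(\eta)$ as $\eta\to0$. The lower bound holds even for a central controller that knows the model and sees the whole past.

Section IV gives a decentralized policy for the instances of Theorem 2, which also handles unequal activation probabilities (Theorem 4). Section V concludes. All proofs are in the appendix.

## II. Observed Fairness in Massively Multi-Player Bandits

### A. Underlying assumptions

1) **Slotted collisions, as in [1].** In each slot, each of $N$ players is active independently and, if active, sends one packet on its arm. A packet that is alone on arm $k$ succeeds with probability $\theta_k$, independently of everything else. Packets that share an arm are lost.

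2) **Fixed lossy channels.** The number $K\ge2$ of arms and the qualities $1>\theta_1\ge\dots\ge\theta_K>0$ are fixed.

3) **Many players, below saturation.** The total load $\Lambda\in(0,K)$ is fixed and $N\to\infty$. Outside Section IV, every player is active with probability $p=\Lambda/N$.

4) **Arbitrary policies.** Before each slot, a policy assigns an arm to every player. It may use the model, the whole past and randomness. It does not know who will be active.

### B. Problem Formulation

An assignment has a *load vector* $x$, where $x_k$ is $p$ times the number of players on arm $k$. For any $x\ge0$ with $\sum_kx_k=\Lambda$, let
$$q_k(x)=\theta_ke^{-x_k},\qquad r(x)=\frac1\Lambda\sum_kx_kq_k(x).$$
A packet of a player $n$ on arm $k$ succeeds with probability $\mu_n=q_k(x)+O(1/N)$. The expected number of successes in the slot is $\Lambda r(x)+O(1/N)$. Put $r^*=\max r$ and $\ell(x)=r^*-r(x)$. The next lemma is a large-population form of the optimality conditions of [2].

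**Lemma 1.** *The function $r$ has a unique maximizer $x^*$. Both $x_k^*$ and $q_k^*:=q_k(x^*)$ are nonincreasing in $k$. There are $\nu>0$ and $J\ge1$ such that*

- *for $k\le J$: $\;0<x_k^*<1$ and $q_k^*=\nu/(1-x_k^*)$;*
- *for $k>J$: $\;x_k^*=0$ and $q_k^*=\theta_k\le\nu$.*

*With $z=x-x^*$, $b_k=q_k^*(2-x_k^*)$ and some $c>0$,*
$$\Lambda\ell(x)=\sum_{k>J}(\nu-\theta_k)z_k+\frac12\sum_kb_kz_k^2+O(|z|^3),\qquad \ell(x)\ge c|z|^2+c\sum_{k:\,\theta_k<\nu}z_k.\tag{1}$$

**Definition 1** (Observed fairness). *Let $A_n(t)$ and $S_n(t)$ count the packets and successes of player $n$ in the first $t$ slots. With the convention $0/0=0$, set*
$$R_n(t)=\frac{S_n(t)}{A_n(t)},\qquad \hat\alpha(t)=\frac{\min_nR_n(t)}{\max_nR_n(t)}.$$

This is the ratio in Definition 1 of [1], with observed rates in place of expected ones. We write "w.h.p." for "with probability tending to 1 as $N\to\infty$".

**Theorem 1. *Committed policies.*** *Let $pt/\log N\to\infty$. If a policy commits to one assignment by slot $t/2$, then w.h.p.*
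$$1-\hat\alpha(t)\ge c\sqrt{\frac{\log N}{pt}},$$
*where $c>0$ depends only on $\theta$ and $\Lambda$.*

To compare general policies, fix horizons $T=T_N$ with $pT/\log N\to\infty$. From now on, a policy means one policy for each $N$. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run. A statement that holds w.h.p. at $\tau$ thus holds at almost all slots. This prevents a policy from preparing for one known inspection date.

Let $x(t)$ be the load vector chosen after slot $t$. Let $\mathrm{Reg}(T)$ be the expected number of successes lost in $T$ slots relative to the best assignment.

**Definition 2** (Loss and fairness constant). *The loss of a policy is*
$$\limsup_N\frac{\mathrm{Reg}(T)}{\Lambda T}=\limsup_N\mathbb E\,\ell(x(\tau)).$$
*Its fairness constant is the infimum, possibly infinite, of the numbers $g$ such that w.h.p.*
$$1-\hat\alpha(\tau)\le g\,\frac{\log N}{p\tau}.$$
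*We write $\Gamma(\eta)$ for the infimum of the fairness constants of policies with loss at most $\eta$.*

### C. Discussion

To help an unlucky player, a policy needs an arm whose success probability is above the average $r^*$. This suggests three types of instance.

- **Graded:** $\theta_1>\theta_J$. Here $q_1^*>r^*>q_J^*$, so such an arm exists at the optimum.
- **Tied:** $\theta_1=\theta_J$ and $\theta_2\ge\nu$. Here $q_1^*=r^*$, and moving load off arm 1 has a quadratic cost. Identical channels are an example.
- **Single-arm:** $\theta_2<\nu$. Here $J=1$ and $q_1^*=r^*$, and moving load off arm 1 has a linear cost.

The value of an arm with success probability $q$, against a target rate $r$, is measured by the classical Cramér–Lundberg exponent. For $q,r\in(0,1)$, let
$$\psi_{q,r}(\gamma)=qe^{-\gamma(1-r)}+(1-q)e^{\gamma r}-1.$$
This function is strictly convex and vanishes at $0$. It is decreasing in $q$ for $\gamma>0$ and increasing in $q$ for $\gamma<0$. If $q\ne r$, it has one other root, which has the sign of $q-r$. We denote the absolute value of that root by $\gamma(q,r)$. Expanding $\psi_{q,r}(\gamma)/\gamma$ at $0$ gives, locally uniformly in $r$,
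$$\gamma(q,r)\sim\frac{2|q-r|}{r(1-r)}\qquad\text{as }q-r\to0.\tag{2}$$
For $q^+>r>q^-$, define
$$G(q^+,q^-,r)=\frac1r\left(\frac1{\gamma(q^+,r)}+\frac1{\gamma(q^-,r)}\right).$$
On a graded instance, set $G^*=G(q_1^*,q_K^*,r^*)$.

## III. Centralized Exploitation and Its Limits

### A. Reseating algorithm

Throughput depends on how many players use each arm, and not on who they are. We can therefore give the best seats to the players with the lowest observed rates.

At time $t$, number the players by increasing $R_n(t)$, breaking ties as the policy does. Given a load vector $y$, call $t$ *$\zeta$-regular* if $|x(t)-y|\le\zeta$ and
$$\mu_j\le\mu_i+\zeta\qquad\text{whenever }i<j\text{ and }i\le(1-\zeta)N.$$

**Lemma 2.** *Let $q^+$ and $q^-$ be the largest and smallest $q_k(y)$ among arms with $y_k>0$, and assume $q^+>q^-$. Suppose that for every $\zeta>0$, the time $\tau$ is $\zeta$-regular w.h.p. Then the fairness constant is at most $G(q^+,q^-,r(y))$.*

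By Lemma 1, the most crowded arm of the optimum has the highest success probability. The best seats can thus be recognized without knowing $\theta$.

> **Algorithm 1: Reseating**
>
> **Input:** a base policy, run on $N$ virtual players. In each slot:
> 1. Read the number $N_k$ of virtual players on each arm $k$.
> 2. Sort the arms by decreasing $N_k$ and the real players by increasing observed rate.
> 3. Fill the arms in this order, with $N_k$ real players on arm $k$.
> 4. Pair real and virtual players on each arm, and pass the real activations and outcomes to the base policy.

**Theorem 2. *Fairness at no extra regret.*** *Algorithm 1 has exactly the regret of its base policy, for every $N$ and $T$. If the instance is graded and the base policy has loss $0$, its fairness constant is at most $G(q_1^*,q_J^*,r^*)$.*

With the UCB algorithm of [3] as the base, this gives regret $O(\sqrt{T\log T})$ and gap $O((\log N)/(p\tau))$ together, with $\theta$ unknown.

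### B. Lower bound

During the last $\Theta(\log N)$ packets, some player has an exceptionally bad run. A controller can offset that run only by offering a better arm. Define
$$u(x)=\Big(\max_kq_k(x)-q_1^*\Big)^+,\qquad v(x)=\Big(q_K^*-\min_kq_k(x)\Big)^+.$$
For $\gamma\ne0$ and $\psi=\psi_{q,r^*}$, let
$$F_q(\gamma,d)=\frac{\operatorname{sgn}(\gamma)\,\psi'(\gamma)-|\psi(\gamma)|-d}{\gamma\psi'(\gamma)-\psi(\gamma)}.$$
The denominator is positive by strict convexity.

**Lemma 3.** *Consider any policy with loss at most $\eta$ and fairness constant $g<\infty$. Let $(\bar u,\bar v)$ be a limit point of $(\mathbb Eu(x(\tau)),\mathbb Ev(x(\tau)))$. For all $\gamma,\gamma',\lambda>0$, with $\tilde\lambda=(e^\lambda-1)/\lambda$,*
$$r^*g\ \ge\ \Big(F_{q_1^*}(\gamma,\tilde\lambda\bar u+\eta)-\frac2\lambda\Big)^++\Big(F_{q_K^*}(-\gamma',\tilde\lambda\bar v+\eta)-\frac2\lambda\Big)^+.$$

### C. The trade-off between fairness and throughput

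Lemmas 2 and 3 match on every instance as the loss tends to zero.

**Theorem 3. *Optimal observed fairness.*** *Under the assumptions of Section II-A, the following hold as $\eta\downarrow0$.*

*(a) On a graded instance, $\;\Gamma(\eta)\to\Gamma(0)=G^*$.*

*(b) On a tied instance, with $H=\sum_{k\ge2:\,\theta_k\ge\nu}1/b_k$,*
$$\Gamma(\eta)\sim\frac{1-r^*}{r^*}\sqrt{\frac{B}{\Lambda\eta}},\qquad B=\begin{cases}b_1&\text{if }J=K,\\(b_1+1/H)/8&\text{if }J<K.\end{cases}$$

*(c) On a single-arm instance,*
$$\Gamma(\eta)\sim\frac{(1-r^*)(\nu-\theta_2)}{2(r^*-\theta_2)}\cdot\frac1\eta.$$

On a graded instance whose optimum uses every arm, Algorithm 1 is therefore optimal, including the constant. For example, $\theta=(0.9,0.5)$ and $\Lambda=1$ give $q^*\approx(0.50,0.33)$, $r^*\approx0.43$ and $G^*\approx7.3$.

On graded instances, a small gap $\varepsilon$ corresponds to order $(\log N)/\varepsilon$ packets per device, against at least order $(\log N)/\varepsilon^2$ for a committed policy. On all other instances, no policy with loss $0$ achieves a gap $O((\log N)/(p\tau))$.

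## IV. Decentralized Exploitation

### A. Principle

Algorithm 1 needs a central ranking in every slot. We now replace the ranking by a common target rate, which each device tracks from its own acknowledgements. The risk is that many devices fall behind together and congest the best arm. We show that this is unlikely for an exponentially long time.

In this section, player $n$ is active with probability $p_n$. We assume $\sum_np_n=\Lambda$ and write $p_{\max}=\max_np_n$.

### B. Description of the algorithm

As in the exploitation phase of [1], the players start with a common estimate $\hat\theta$. Time and packet counts start with this phase, and no further messages are exchanged.

> **Algorithm 2: Credit Thresholds (player $n$)**
>
> **Inputs:** $\hat\theta$, $\Lambda$, a slack $\eta$ and a width $w$.
>
> **Init:** compute the optimal loads $\hat x$ and the optimal rate $\hat r$ for $\hat\theta$. Set $\rho=\hat r-\eta/2$ and $X_n=0$.
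>
> For each packet:
> 1. If $X_n<-w$, use an arm with the largest $\hat\theta_k$.
> 2. If $X_n>0$, use an arm with the smallest $\hat\theta_k$.
> 3. Otherwise use arm $k$ with probability $\hat x_k/\Lambda$.
> 4. Add $1-\rho$ to $X_n$ after a success, and subtract $\rho$ after a failure.
>
> All players break ties in steps 1 and 2 in the same way.

### C. Analysis of the algorithm

**Theorem 4. *Decentralized fairness.*** *Fix a graded instance and $\varepsilon>0$, and let $\eta>0$ be small enough. There are positive constants $\epsilon_0,w_0,c,C$, depending only on $(\theta,\Lambda,\varepsilon,\eta)$, with the following property. If $\|\hat\theta-\theta\|_\infty\le\epsilon_0$, $w\ge w_0$, $p_{\max}\le c$ and $1\le t\le e^{c/p_{\max}}$, then:*

*(i) every player has $\mathbb ES_n(t)\ge(r^*-\eta)p_nt-w-C$;*

*(ii) for every $\delta\in(0,1)$, with probability at least $1-\delta-e^{-c/p_{\max}}$,*
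$$1-\hat\alpha(t)\le\frac{(G^*+\varepsilon)\log(CN/\delta)+Cw}{\min_nA_n(t)}.$$

No assignment yields more than $\Lambda r^*+O(p_{\max})$ expected successes per slot, so (i) gives near-optimal throughput. For equal $p_n$ and $T\le e^{cN/\Lambda}$, the loss is at most $\eta$ and the fairness constant is at most $G^*+\varepsilon$. The required accuracy $\epsilon_0$ does not shrink with $N$ or $t$.

## V. Conclusion

The slow convergence reported in [1] can be avoided by policies that react to observed rates. Below saturation, the best gap has order $(\log N)/m$. It costs nothing in asymptotic throughput exactly when the optimum uses channels of different qualities.

We have determined $\Gamma(\eta)$ only to leading order as $\eta\to0$, and our lower bounds assume equal activation probabilities. The value of $\Gamma$ at a fixed positive loss, overloaded networks and retransmissions are not treated.

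## Appendix: Proofs

### 1) Notations

| notation | meaning |
|---|---|
| $\mathcal F_t$ | the history of the first $t$ slots and the next assignment |
| $a_n$, $Y_n$ | indicators that player $n$ is active, and succeeds, in the next slot |
| $\Delta V$ | $V(t+1)-V(t)$ |
| $Z_n$, $\bar Z$ | $Z_n(t)=pt\,R_n(t)$, and its average over players |
| $e_k$ | the $k$-th unit vector |
| $o_P(1)$ | a quantity tending to $0$ in probability |

Constants may depend on the instance and on parameters already fixed. They never depend on $N$ or $t$, and those in $O(\zeta)$ do not depend on $\zeta$.

We use two standard facts. If $pt_0/\log N\to\infty$ and $\zeta>0$ is fixed, Chernoff's bound and a union bound show that w.h.p.
$$|A_n(t)/(pt)-1|\le\zeta\qquad\text{for all }n\text{ and all }t\ge t_0.\tag{3}$$
Also, the total numbers of packets and successes in a slot have bounded conditional variance. Chebyshev's inequality for martingales gives
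$$\frac{\sum_nS_n(\tau)}{\sum_nA_n(\tau)}=\frac1\tau\sum_{t<\tau}r(x(t))+o_P(1).\tag{4}$$
The left side lies between $\min_nR_n(\tau)$ and $\max_nR_n(\tau)$.

### 2) Proof of Lemma 1

Let $\phi(x)=xe^{-x}$, so that $\Lambda r(x)=\sum_k\theta_k\phi(x_k)$. At a maximizer there is a multiplier $\nu$ with $\theta_k\phi'(x_k)\le\nu$ for all $k$, with equality when $x_k>0$. Since $\Lambda<K$, some coordinate is below $1$, so $\nu>0$. Hence every coordinate is below $1$.

The function $\phi$ is strictly concave on $[0,1]$, so the maximizer is unique. Since $\phi'(x)=(1-x)e^{-x}$ decreases there, the formulas and the monotonicity follow.

The expansion in (1) is Taylor's formula, using $\sum_kz_k=0$. It gives the inequality in (1) near $x^*$, because $z_k\ge0$ for $k>J$. Uniqueness and compactness give the inequality elsewhere. ∎

### 3) Proof of Theorem 1

Condition on the first $t/2$ slots, the committed assignment, and all activations. In each slot, a given player is the only active one with probability $p(1-p)^{N-1}\ge cp$. So w.h.p. every player has $A_n(t)\le2pt$ and sends $M_n\ge c'pt$ packets alone on its arm after slot $t/2$.

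Under this conditioning the $R_n(t)$ are independent. Each is a constant plus $\mathrm{Bin}(M_n,\theta_k)/A_n(t)$, where $k$ is the player's arm. Since $M_n/\log N\to\infty$, Stirling's formula gives a $c''>0$ such that this binomial exceeds its mean by $c''\sqrt{M_n\log N}$ with probability at least $N^{-1/2}$. The same holds for downward deviations.

Split the players into two halves according to the conditional mean of $R_n(t)$. W.h.p. some player in the upper half has the upward deviation, and some player in the lower half has the downward one. Thus $\max_nR_n-\min_nR_n\ge c\sqrt{(\log N)/(pt)}$. This difference is at most $1-\hat\alpha(t)$. ∎

### 4) Proof of Lemma 2

We first show that a drift argument tolerates a few bad times.

**Lemma 4.** *Let $t_0=o(T)$, and let $M\ge1$ be deterministic. Let $V_t\ge0$ and $\chi_t\in\{0,1\}$ be adapted, with $V_{t_0}\le e^{Cpt_0}$ and $\mathbb E\sum_{t_0\le t<T}\chi_t=o(T)$. Suppose that for $t\ge t_0$,*
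$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-2cp+Cp\chi_t)V_t+CpM.$$
*Then $V_\tau/M$ is bounded in probability.*

*Proof.* Define a Lindley recursion by $Q_{t_0}=Cpt_0$ and $Q_{t+1}=(Q_t+Cp\chi_t-cp)^+$. The process $U_t=V_te^{-Q_t}$ satisfies $U_{t_0}\le1$ and
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le e^{-cp}U_t+CpM.$$
Hence $\mathbb EU_t=O(M)$.

Next, $Q_{t+1}-Q_t\le Cp\chi_t-cp\mathbf 1\{Q_{t+1}>0\}$. Summing shows that $Q_t>0$ for at most $(C/c)(t_0+\sum_t\chi_t)$ times in $(t_0,T]$. So w.h.p. $\tau>t_0$ and $V_\tau=U_\tau$. ∎

*a) Increments.* Write $r=r(y)$. Choose $t_0=o(T)$ with $pt_0/\log N\to\infty$. The update rule for an empirical mean gives
$$\Delta Z_n=pR_n+a_n\omega_n(Y_n-R_n),\qquad\omega_n=\frac{p(t+1)}{A_n(t)+1}.$$
Fix a small $\zeta>0$. By (3), w.h.p. $|\omega_n-1|\le\zeta$ for all $n$ and all $t\ge t_0$. We set the potentials below to zero from the first time that this fails. Before that time, $|\Delta Z_n|\le p+2a_n$. For $\gamma$ in a bounded set and $N$ large,
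$$\mathbb E[e^{-\gamma\Delta Z_n}\mid\mathcal F_t]=1+p\big(\psi_{\mu_n,R_n}(\gamma)-\gamma R_n+O(\zeta)\big).\tag{5}$$

Let $\beta=\min\{y_k/(4\Lambda):y_k>0\}$. Call the $\lceil\beta N\rceil$ lowest-ranked players the *bottom*, and the $\lceil\beta N\rceil$ highest-ranked players the *top*.

At a $\zeta$-regular time, each arm with $y_k>0$ holds at least $2\beta N$ players. So an arm attaining $q^+$ holds a player outside the bottom, and an arm attaining $q^-$ holds a player outside the top. As $\zeta<\beta$, regularity gives
$$\mu_n\ge q^+-O(\zeta)\ \text{ on the bottom},\qquad\mu_n\le q^-+O(\zeta)\ \text{ on the top}.\tag{6}$$

*b) A coarse bound.* For $0<\kappa\le1$, let
$$\Psi=N^{-2}\sum_{i,j}e^{\kappa(Z_j-Z_i)}.$$
For $i\ne j$, the product $(e^{\kappa\Delta Z_j}-1)(e^{-\kappa\Delta Z_i}-1)$ has conditional mean $O(p^2)$, since $a_i$ and $a_j$ are independent. By (5), the term $(i,j)$ is therefore multiplied in expectation by
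$$1+p\big(\kappa(\mu_j-\mu_i)+O(\kappa^2+\zeta)\big).$$
This is at most $1+Cp$ at any time. At a regular time, index the players by rank and split the terms as follows.

- Terms with $j\le i$ sum to at most $1$.
- Terms with $i>(1-\zeta)N$ sum to at most $2\zeta\Psi$, since they have the smallest factors $e^{-\kappa Z_i}$.
- Terms with $i$ in the bottom and $j$ in the top sum to at least $\beta^2\Psi$. By (6), they have $\mu_j-\mu_i\le-(q^+-q^-)/2$.
- All other terms have $\mu_j-\mu_i\le\zeta$.

Thus, at a regular time,
$$\mathbb E[\Delta\Psi\mid\mathcal F_t]\le p\Psi\Big(-\tfrac12\kappa\beta^2(q^+-q^-)+O(\kappa^2+\zeta)\Big)+p.$$
Fix $\kappa$ small, and then take $\zeta$ small enough that the bracket is negative. Lemma 4, with $\chi_t$ marking the irregular times, gives $\Psi(\tau)\le\log N$ w.h.p.

It follows that the $Z_n(\tau)$ differ by $O(\log N)$, so the $R_n(\tau)$ differ by $o_P(1)$. Since $x(\tau)\to y$ in probability, (4) gives
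$$\max_n|R_n(\tau)-r|=o_P(1).\tag{7}$$

*c) The sharp constant.* Fix $0<\gamma<\gamma(q^+,r)$, and let
$$V=N^{-1}\sum_ne^{\gamma(\bar Z-Z_n)}.$$
Call a time *good* if it is $\zeta$-regular, $\Psi\le\log N$, and $\max_n|R_n-r|\le\zeta$. By part b), for every fixed $\zeta$ the time $\tau$ is good w.h.p.

We have $|\Delta\bar Z|\le p+2N^{-1}\sum_ia_i\le3$. Hence $(\Delta\bar Z)^2$ and $|\Delta\bar Z\,\Delta Z_n|$ have conditional means $O(p^2)$. Each term of $V$ is thus multiplied in expectation by at most $1+Cp$. At a good time, $\mathbb E[\Delta\bar Z\mid\mathcal F_t]=p(r+O(\zeta))$, so by (5) the factor for term $n$ is
$$1+p\big(\psi_{\mu_n,r}(\gamma)+O(\zeta)\big).$$
For a bottom player and small $\zeta$, this is at most $1-2cp$, by (6) and $\psi_{q^+,r}(\gamma)<0$.

For any other player $n$, Jensen's inequality gives
$$\log N\ge\Psi\ge N^{-1}\sum_ie^{\kappa(\bar Z-Z_i)}\ge\beta e^{\kappa(\bar Z-Z_n)}.$$
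These players therefore contribute at most $M=(\beta^{-1}\log N)^{\gamma/\kappa}$ to $V$. Lemma 4 gives $V(\tau)\le M\log N$ w.h.p., and so
$$\bar Z(\tau)-\min_nZ_n(\tau)\le(1+o(1))\frac{\log N}\gamma.$$

Repeat this argument with the top group and with $-\gamma'$ in place of $\gamma$, where $0<\gamma'<\gamma(q^-,r)$. It bounds $\max_nZ_n-\bar Z$ by $(1+o(1))(\log N)/\gamma'$. Add the two bounds and divide by $\max_nZ_n(\tau)=p\tau(r+o_P(1))$, using (7). Finally, let $\gamma$ and $\gamma'$ increase to their limits. ∎

### 5) Proof of Theorem 2

The pairing is chosen before the activations, which are independent and identically distributed. The virtual run therefore has the law of a run of the base policy. The real and virtual runs have the same number of successes, so the regrets are equal.

If the loss is $0$, then (1) gives $x(\tau)\to x^*$ in probability. Suppose that $|x-x^*|\le\zeta'$ with $\zeta'$ small. Sorting the arms by $x$ then also sorts them by $x^*$.

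On arms $k\le J$, the value $q_k^*=\nu/(1-x_k^*)$ exceeds $\nu$ and increases with $x_k^*$. The players on arms $k>J$ come last, number $O(\zeta'N)$, and have $\mu_n\le\nu$. Hence, given $\zeta$, the time is $\zeta$-regular for $y=x^*$ once $\zeta'$ is small and $N$ is large. Lemma 2 concludes the proof. ∎

### 6) Proof of Lemma 3

Outcomes of different players are dependent, through collisions and through the policy. The next lemma finds independent luck within a sparse subset of players. Write $I(a,b)=a\log(a/b)-a+b$.

**Lemma 5.** *Fix $q\in(0,1)$ and $h,s,f,\lambda>0$ such that*
$$\mathcal I:=I(s,hq)+I(f,h(1-q))<1.$$
*Consider a window $W$ of $\lfloor h(\log N)/p\rfloor$ consecutive slots, and a set $\mathcal P$ of at least $N/\log^2N$ players chosen before it. W.h.p., uniformly over policies and earlier histories, some player of $\mathcal P$ sends $(s+f+o(1))\log N$ packets in $W$, and its number $S$ of successes in $W$ satisfies*
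$$S\le\Big(s+\frac2\lambda+o(1)\Big)\log N+\tilde\lambda p\sum_{W}\Big(\max_kq_k(x)-q\Big)^+,$$
$$S\ge\Big(s-\frac2\lambda-o(1)\Big)\log N-\tilde\lambda p\sum_{W}\Big(q-\min_kq_k(x)\Big)^+.$$
*The sums run over the load vectors used in $W$.*

*Proof.* Fix $b\in(\mathcal I,1)$ and a subset $\mathcal G\subset\mathcal P$ of size $\lceil N^b\rceil$. Note that $p|\mathcal G|=o(1)$. Using extra randomness, we attach a mark in $\{0,1\}$ to each packet sent by a member of $\mathcal G$.

In a given slot, condition on the past, the assignment, and the activations in $\mathcal G$.

- If exactly one member is active, on arm $k$, its success probability is some $q'=q_k(x)+O(p|\mathcal G|)$. Couple its outcome with a Bernoulli($q$) mark. Do so in such a way that the outcome exceeds the mark with probability $(q'-q)^+$, and falls below it with probability $(q-q')^+$.
- If several members are active, give them independent Bernoulli($q$) marks.

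Given the past, the activations and marks of $\mathcal G$ have a fixed product law. They are therefore independent across both slots and players.

The number of 1-marks and 0-marks of one player is trinomial. By Stirling's formula, the player has exactly $\lfloor s\log N\rfloor$ marks equal to 1 and $\lfloor f\log N\rfloor$ marks equal to 0 with probability $N^{-\mathcal I+o(1)}$. Since $b>\mathcal I$, w.h.p. some member of $\mathcal G$ has these counts.

Let $E_n$ count the slots in which the outcome of $n$ exceeds its mark. The conditional probability $\pi_t$ of this event is at most $p((\max_kq_k(x)-q)^++o(1))$. Here slots with several active members contribute at most $p^2|\mathcal G|=o(p)$.

The process $\exp(\lambda E_n-(e^\lambda-1)\sum_t\pi_t)$ is a supermartingale. Markov's inequality and a union bound show that, with probability at least $1-1/N$,
$$E_n\le\tilde\lambda\sum_t\pi_t+\frac{2\log N}\lambda\qquad\text{for all }n\in\mathcal G.$$
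This proves the first bound. Counting outcomes that fall below their marks proves the second. ∎

*a) Reduction.* Work along a subsequence that realizes $(\bar u,\bar v)$. At time $\tau$, set
$$L^-=\frac{\bar Z-\min_nZ_n}{\log N},\qquad L^+=\frac{\max_nZ_n-\bar Z}{\log N}.$$
Since $g<\infty$, we have $\hat\alpha(\tau)\to1$ in probability. Then (4) gives $\max_nR_n(\tau)\le r^*+o_P(1)$, so
$$L^-+L^+\le r^*g+o_P(1).\tag{8}$$

*b) Choice of an unlucky run.* Let $q=q_1^*$, and evaluate $\psi=\psi_{q,r^*}$ and $\psi'$ at $\gamma$. Take $0<h<1/(\gamma\psi'-\psi)$, and set
$$s=hqe^{-\gamma(1-r^*)},\qquad f=h(1-q)e^{\gamma r^*}.$$
Direct calculation gives
$$s+f-h=h\psi,\qquad r^*(s+f)-s=h\psi',\qquad\mathcal I=h(\gamma\psi'-\psi)<1.\tag{9}$$

Let $W$ consist of the last $\lfloor h(\log N)/p\rfloor$ slots up to $\tau$, and let $\tau'=\tau-|W|$. As $|W|=o(T)$, the laws of $\tau'$ and $\tau$ differ by $o(1)$ in total variation. So the fairness bound also holds w.h.p. at $\tau'$.

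Put $\rho=\min_nR_n(\tau')$ and $D_n(t)=S_n(t)-\rho A_n(t)$, and let $\bar D$ be the average of the $D_n$. By (3), w.h.p. $0\le D_n(\tau')=O(\log N)$ for all $n$. By Markov's inequality, the set
$$\mathcal P=\{n:D_n(\tau')\le\bar D(\tau')+1\}$$
then has at least $N/(\bar D(\tau')+1)\ge N/\log^2N$ members.

*c) Evolution over the window.* W.h.p. every player sends $O(\log N)$ packets in $W$, so $D_n(\tau)=O(\log N)$. By (3), uniformly in $n$,
$$Z_n(\tau)-p\tau\rho=\frac{p\tau}{A_n(\tau)}D_n(\tau)=D_n(\tau)+o_P(1)\log N.$$
We may therefore compute $L^-$ from the $D_n(\tau)$. Chebyshev's inequality gives
$$\bar D(\tau)-\bar D(\tau')=h(r^*-\rho)\log N-p\sum_W\ell(x)+o_P(1).$$
Apply Lemma 5 conditionally on $\tau$ and on the history up to $\tau'$. W.h.p. some $n\in\mathcal P$ has
$$D_n(\tau)-D_n(\tau')\le\Big(s-\rho(s+f)+\frac2\lambda+o(1)\Big)\log N+\tilde\lambda p\sum_Wu(x).$$
By (9),
$$h(r^*-\rho)-s+\rho(s+f)=h\psi'-(r^*-\rho)h\psi\ge h(\psi'-|\psi|).$$
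Combining these displays,
$$L^-\ge h(\psi'-|\psi|)-\frac2\lambda-\frac p{\log N}\sum_W\big(\tilde\lambda u(x)+\ell(x)\big)-o_P(1).\tag{10}$$
The term containing the sum is bounded. Its expectation is at most $h(\tilde\lambda\bar u+\eta)+o(1)$, since shifting $\tau$ by at most $|W|$ changes its law by $o(1)$.

*d) The lucky side.* Repeat b) and c) with $q=q_K^*$, with $-\gamma'$ in place of $\gamma$, and with a new $h$ and $W$. Take $\rho=\max_nR_n(\tau')$ and $\mathcal P=\{n:D_n(\tau')\ge\bar D(\tau')-1\}$. Use the second bound of Lemma 5. The term in $\ell$ now has a favorable sign, so
$$L^+\ge h(-\psi'-|\psi|)-\frac2\lambda-\frac p{\log N}\sum_W\tilde\lambda v(x)-o_P(1).\tag{11}$$

Substitute (10) and (11) into (8). Either one may be replaced by the trivial bound $L^\pm\ge0$. All terms other than the $o_P(1)$ are bounded, so the inequality passes to expectations in the limit. Letting each $h$ increase to its upper limit proves the lemma. ∎

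### 7) Proof of Theorem 3

For the upper bounds, fix a load vector $y$ and round it to integer occupancies, keeping unused arms empty. In each slot, fill the arms in decreasing order of $q_k(y)$, taking the players in increasing order of observed rate. This policy has loss $\ell(y)$, and all times are $\zeta$-regular for large $N$. When $q^+>q^-$, Lemma 2 gives
$$\Gamma(\ell(y))\le G(q^+,q^-,r(y)).\tag{12}$$

For the lower bounds, note that $u,v=O(|z|)=O(\sqrt\ell)$ by (1). Jensen's inequality gives $\bar u,\bar v=O(\sqrt\eta)$, uniformly over policies.

*a) Graded instances.* Take $y=(1-s)x^*+s\Lambda e_K$. As $s\downarrow0$, we have $\ell(y)\to0$, and the right side of (12) tends to $G^*$. Letting $s$ tend to zero slowly enough with $N$ gives $\Gamma(0)\le G^*$.

In Lemma 3, take $\gamma=\gamma(q_1^*,r^*)$ and $\gamma'=\gamma(q_K^*,r^*)$. Then $\psi=0$ in both terms, so
$$r^*\Gamma(\eta)\ge\frac1\gamma+\frac1{\gamma'}-\frac4\lambda-O(\tilde\lambda\sqrt\eta).$$
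Let $\eta\to0$ and then $\lambda\to\infty$. Since $\Gamma$ is nonincreasing, (a) follows.

*b) A common bound for the other instances.* Here $q_1^*=r^*$. With $\sigma^2=r^*(1-r^*)$, we have $\psi_{r^*,r^*}(\gamma)=\sigma^2\gamma^2/2+O(|\gamma|^3)$ and $\psi'_{r^*,r^*}(\gamma)=\sigma^2\gamma+O(\gamma^2)$. Hence
$$F_{r^*}(\pm2d/\sigma^2,\,d)=\frac{\sigma^2}{2d}+O(1)\qquad\text{as }d\downarrow0.$$
For fixed $\lambda$ and small $\eta$, Lemma 3 therefore gives
$$g\ge\frac{1-r^*}2\left(\frac1{\tilde\lambda\bar u+\eta}+\frac{\mathbf 1\{J=K\}}{\tilde\lambda\bar v+\eta}\right)-O(1+1/\lambda).\tag{13}$$
The second term uses $q_K^*=r^*$, which holds here when $J=K$. Each time we apply (13), we first let $\eta\to0$ and then let $\lambda\to0$, so that $\tilde\lambda\to1$.

*c) Tied instances with $J=K$.* Put $d_\eta=r^*\sqrt{\Lambda\eta/B}$. The claim is that $\Gamma(\eta)\sim(1-r^*)/d_\eta$.

All $b_k$ equal $B$, so (1) gives $|z|^2=2\Lambda\ell/B+O(\ell^{3/2})$. Thus
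$$u+v\le r^*\big(\max_kz_k-\min_kz_k\big)+O(\ell)\le\sqrt2\,r^*|z|+O(\ell)\le2r^*\sqrt{\Lambda\ell/B}+O(\ell).$$
By Jensen's inequality, $\bar u+\bar v\le2d_\eta+O(\eta)$. The lower bound follows from (13) and $1/a+1/b\ge4/(a+b)$.

For the upper bound, take $y=x^*+s(e_2-e_1)$, with $s$ chosen so that $\ell(y)=\eta$. Then $\Lambda\eta\sim Bs^2$. Both $q^+-r(y)$ and $r(y)-q^-$ are asymptotic to $r^*s\sim d_\eta$. Apply (2) and (12).

*d) Tied instances with $J<K$.* Define $d_\eta$ by the same formula, and let $\mathcal M=\{k\ge2:\theta_k\ge\nu\}$.

Suppose that $u(x)>0$. Arms $k>J$ have $q_k(x)\le\nu<r^*$, so the largest $q_k(x)$ occurs at some $k\le J$. By symmetry, take $k=1$ and write $z_1=-s$. Then $u=r^*s+O(\ell)$.

By (1), $\sum_{k\in\mathcal M}z_k=s-O(\ell)$. The Cauchy–Schwarz inequality gives $\sum_{k\in\mathcal M}b_kz_k^2\ge s^2/H-O(\ell^{3/2})$. Using (1) again,
$$2\Lambda\ell\ge(b_1+1/H)s^2-O(\ell^{3/2})=8Bs^2-O(\ell^{3/2}).$$
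Thus $u\le\frac12r^*\sqrt{\Lambda\ell/B}+O(\ell)$, and $\bar u\le d_\eta/2+O(\eta)$. The lower bound follows from (13).

For the upper bound, start from $x^*$ and move load $s/(Hb_k)$ from arm 1 to each $k\in\mathcal M$. Move a further $s^3$ from arm 1 to arm $K$. Choose $s$ so that the resulting $y$ has $\ell(y)=\eta$. Then $\Lambda\eta\sim4Bs^2$, and $q^+-r(y)\sim r^*s\sim d_\eta/2$. Also $q^-\to\theta_K<r^*$, so $1/\gamma(q^-,r(y))$ stays bounded. Apply (2) and (12).

*e) Single-arm instances.* Here $r^*=\theta_1e^{-\Lambda}$ and $\nu=r^*(1-\Lambda)$. Write $x_1=\Lambda-s$, so that $u=r^*(e^s-1)$. Using $se^s\ge e^s-1\ge s$,
$$\Lambda\ell\ge r^*\Lambda-r^*(\Lambda-s)e^s-\theta_2s\ge(\nu-\theta_2)(e^s-1).$$
Hence $\bar u\le\Lambda r^*\eta/(\nu-\theta_2)$, and
$$\bar u+\eta\le\frac{r^*-\theta_2}{\nu-\theta_2}\,\eta.$$
The lower bound follows from (13).

For the upper bound, take $y=(\Lambda-s,s,0,\dots,0)$ with $\ell(y)=\eta$. Then $\Lambda\eta\sim(\nu-\theta_2)s$ and $q^+-r(y)\sim(r^*-\theta_2)s/\Lambda$, while $q^-\to\theta_2<r^*$. Apply (2) and (12). ∎

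### 8) Proof of Theorem 4

In this proof we condition on the history before the next arms are drawn, and $\mu_n$ is the resulting success probability of an active player $n$. We have $X_n=S_n-\rho A_n$, and for every real $\gamma$,
$$\mathbb E[e^{-\gamma\Delta X_n}\mid\text{past}]=1+p_n\psi_{\mu_n,\rho}(\gamma).\tag{14}$$

*a) Parameters.* Choose positive $\gamma<\gamma(q_1^*,r^*)$ and $\gamma'<\gamma(q_K^*,r^*)$ close to these limits. For small $\eta$, we have $q_1^*-\eta>r^*$ and, for all $\rho\in[r^*-\eta,r^*]$,
$$\psi_{q_1^*-\eta,\rho}(\gamma)<0,\qquad\psi_{q_K^*+\eta,\rho}(-\gamma')<0,\qquad\frac1\rho\Big(\frac1\gamma+\frac1{\gamma'}\Big)\le G^*+\varepsilon.\tag{15}$$

Let $\zeta$ be a small multiple of $\eta$, and require $p_{\max}\le\zeta$. By uniqueness and compactness, the maximizer $x^*$ is continuous in $\theta$. For small $\epsilon_0$, we thus have $|\hat x-x^*|\le\zeta$ and $|\hat r-r^*|\le\zeta$. Moreover, steps 1 and 2 use a truly best and a truly worst arm. Label these arms $1$ and $K$.

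*b) Drifts.* Call a player *behind* if $X_n<-w$, and *ahead* if $X_n>0$. Let $t^\dagger$ be the first time at which the $p_n$ of the players behind sum to more than $\zeta$.

Fix $t<t^\dagger$, and let $a\Lambda$ be the sum of the $p_n$ of the players ahead. Up to $O(\zeta)$, the mean load vector is $x=(1-a)x^*+a\Lambda e_K$. Players choose their arms independently, so a packet on arm $k$ succeeds with probability $q_k(x)+O(\zeta)$.

Whatever the value of $a$, we have $q_1(x)\ge q_1^*$ and $q_K(x)\le q_K^*$. Also, by $e^{-z}\ge1-z$ and the monotonicity in Lemma 1,
$$\sum_k\frac{x_k^*}\Lambda q_k(x)\ \ge\ r^*+\frac a\Lambda\sum_kx_k^*\big(x_k^*q_k^*-x_K^*q_K^*\big)\ \ge\ r^*.$$
For small $\zeta$, it follows that before $t^\dagger$,
$$\mu_n\ge q_1^*-\eta\ \text{ if behind},\qquad\mu_n\le q_K^*+\eta\ \text{ if ahead},\qquad\mu_n\ge\rho+\eta/4\ \text{ if not ahead}.\tag{16}$$

*c) Few players are behind.* Let $\kappa=\eta/8$ and $\Phi_n=e^{-\kappa X_n}$, so that $|\Delta\Phi_n|\le a_n\Phi_n$. If $n$ is not ahead, then
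$$\psi_{\mu_n,\rho}(\kappa)\le-\kappa(\mu_n-\rho)+\kappa^2\le-\kappa^2.$$
If $n$ is ahead, then $\Phi_n\le1$. In both cases, before $t^\dagger$,
$$\mathbb E[\Delta\Phi_n\mid\text{past}]\le p_n(2-\kappa^2\Phi_n).$$

Take a set $U$ of players with $P:=\sum_{n\in U}p_n\le\kappa^2/2$, and put $\Phi_U=\prod_{n\in U}\Phi_n$. Expand $\prod_{n\in U}(\Phi_n+\Delta\Phi_n)$. Since activations are independent, the terms with at least two increments have total conditional mean at most $(e^P-1-P)\Phi_U\le P^2\Phi_U$. Therefore, for $t<t^\dagger$,
$$\mathbb E[\Phi_U(t+1)\mid\text{past}]\le\Big(1-\frac{\kappa^2P}2\Big)\Phi_U(t)+2\sum_{n\in U}p_n\Phi_{U\setminus\{n\}}(t).$$
Induction on $t$, simultaneously over all such $U$, gives
$$\mathbb E\big[\Phi_U(t)\mathbf 1\{t^\dagger\ge t\}\big]\le(4/\kappa^2)^{|U|}.$$

Let $j=\lfloor\min(\kappa^2,\zeta)/(2p_{\max})\rfloor$. On the event $t^\dagger=t$, the sum of $p_{n_1}\cdots p_{n_j}$ over ordered tuples of distinct players behind is at least $(\zeta/2)^j$. Each player behind has $\Phi_n\ge e^{\kappa w}$. Taking expectations, for $w_0$ large enough,
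$$\mathbb P(t^\dagger=t)\le\left(\frac{8\Lambda e^{-\kappa w}}{\zeta\kappa^2}\right)^j\le e^{-j}.$$
Choose $c$ small enough that $j\ge3c/p_{\max}$ whenever $p_{\max}\le c$. For $1\le t\le e^{c/p_{\max}}$, we obtain
$$\mathbb P(t^\dagger\le t)\le te^{-j}\le e^{-c/p_{\max}}/t.\tag{17}$$

*d) Individual counters.* Let $V=e^{-\gamma(X_n+w)}$ and $t<t^\dagger$. If $n$ is behind, (14)–(16) show that $V$ is multiplied in expectation by at most $1-c'p_n$. Otherwise $V\le1$, and its expected increase is $O(p_n)$. In both cases $\mathbb E[\Delta V\mid\text{past}]\le p_n(C'-c'V)$. The same reasoning applies to $e^{\gamma'X_n}$, with "ahead" in place of "behind". Hence
$$\mathbb E\Big[\big(e^{-\gamma(X_n(t)+w)}+e^{\gamma'X_n(t)}\big)\mathbf 1\{t^\dagger\ge t\}\Big]\le C.\tag{18}$$

Since $X_n(t)\ge-t$, (17) and (18) give $\mathbb EX_n(t)\ge-w-C/\gamma-1$. As $\mathbb ES_n(t)=\rho p_nt+\mathbb EX_n(t)$ and $\rho\ge r^*-\eta$, this proves (i), after enlarging $C$.

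Let $L=\log(CN/\delta)$. By (17), (18), Markov's inequality and a union bound, with probability at least $1-\delta-e^{-c/p_{\max}}$,
$$-w-L/\gamma\le X_n(t)\le L/\gamma'\qquad\text{for all }n.$$
Since $R_n=\rho+X_n/A_n$, this implies
$$1-\hat\alpha(t)\le\frac{w+L/\gamma+L/\gamma'}{\rho\,\min_nA_n(t)}.$$
The last inequality of (15) now gives (ii). ∎
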